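# No Budget Is Large Enough: A Counterexample for Budgeted Pegasos with Greedy Support Vector Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted Pegasos with greedy merging of support vectors is a standard way to train a kernel SVM in bounded memory. Its guarantee contains the average gradient error caused by merging, which is expected to shrink as the budget grows. We show that this error can stay near its maximum at all budgets. For the Gaussian kernel and any $\delta\in(0,1/4)$, we construct one compactly supported distribution in three dimensions, and an interval of small regularization parameters, for which four support vectors achieve SVM objective at most $\delta$. Nevertheless, for *every* budget $B\ge6$, with probability at least $1-\delta$, the algorithm has classification error at least $1-\delta$ at all times after $O(B)$ i.i.d. examples. This holds for the usual rule that merges the smallest support vector, when repeated points are stored once and ties go to the newest point. Searching all pairs does not help: on a distribution with countable, unbounded support, that rule eventually fails in the same way under any tie-breaking.

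**Keywords:** SVM, stochastic gradient descent, kernel methods, learning with budget, merging, lower bounds

## 1 Introduction

A kernel Support Vector Machine (SVM) trained on a stream keeps acquiring Support Vectors (SVs). Wang, Crammer and Vucetic (2012) cap their number at a budget $B$ and treat the resulting change of the model as a gradient error. They bound the optimization gap by a multiple of the average gradient error $\bar E$, and they propose to minimize the error greedily at each step. The method they recommend, BPegasos+merge, replaces two SVs by one whenever the budget is exceeded.

This guarantee does not say how large $B$ must be. In their Section 6.4, the authors expect a larger budget to give denser SVs and hence a smaller $\bar E$, and their experiments agree. The natural next theorem would replace $\bar E$ by a quantity that tends to zero with $B$, at least for i.i.d. data in a bounded region of fixed dimension.

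We show that no such theorem holds for the implementations of greedy merging specified in Section 3, even if the rate may depend on the distribution and the regularization parameter. There are three contributions.

First, we give a compactly supported distribution on which BPegasos+merge, with suitably small regularization, ends up misclassifying almost everything with high probability, whatever the budget $B\ge6$. The SVM itself is almost perfect on this distribution. The algorithm agrees with unbudgeted Pegasos for $B$ steps and has failed permanently after $O(B)$ steps.

Second, we prove eventual failure for the rule that always selects the best of all pairs, using a distribution with unbounded support. The defect therefore lies in the greedy principle and is not caused by its linear-time approximation. A non-greedy merging rule solves both instances with six SVs.

Finally, we give a negative answer to the question of Qaadan, Schüler and Glasmachers (2018), who ask whether the decreasing learning rate makes the algorithm converge to a local minimum.

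Section 2 reviews earlier work and Section 3 defines the algorithms. Section 4 states the results, Section 5 constructs the distribution, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

### 2.1 Merging Algorithms and Their Guarantees

Merging comes from reduced set methods (Schölkopf et al., 1999; Nguyen and Ho, 2005), and Wang et al. (2012) analyze its online use. Qaadan and Glasmachers (2018) merge several SVs at a time. Glasmachers and Qaadan (2018) tabulate the merge and allow only partners of equal sign. Both rely on the original bound in terms of $\bar E$. The guarantee for the dual method of Qaadan et al. (2018) also contains an uncontrolled approximation error. We know of no earlier proof or disproof that greedy merging approaches the SVM optimum as $B\to\infty$.

### 2.2 Lower Bounds for Learning on a Budget

Dekel et al. (2008) and Li and Liao (2024) prove lower bounds for general online learners that store $B$ examples. Their instances use more than $B$ orthogonal points, so they change with $B$, and the competitor does not fit in the budget. Our bounds concern particular algorithms and are stronger in other respects. The distribution is fixed before the budget, the examples are i.i.d., and the competitor has four SVs.

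### 2.3 Related Dynamics and Tools

An example merged into a heavy SV attracts or repels it according to the signs. This resembles learning vector quantization, whose convergence and instabilities are studied by Baras and LaVigna (1990) and Biehl et al. (2007). Our geometry uses the known principle that Gaussian interpolation at clustered points approaches polynomial interpolation (de Boor and Ron, 1990; Driscoll and Fornberg, 2002). Lemma 3 is a standard drift argument in the spirit of Hajek (1982).

## 3 Budgeted Pegasos with Merging

### 3.1 The Update Rule

Let $k(x,z)=e^{-|x-z|^2/2}$, with Hilbert space $\mathcal H$ and feature map $\Phi$. We write $w(x)=\langle w,\Phi(x)\rangle$. The examples $(x_t,y_t)$ are i.i.d., with $y_t=\pm1$, and

$$P_t(w)=\frac\lambda2\|w\|^2+\max(0,1-y_tw(x_t)),\qquad P(w)=\mathbb E\,P_t(w).$$

The classification error $\operatorname{err}(w)=\Pr(yw(x)\le0)$ is at most $P(w)$.

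BPegasos starts at $w_1=0$ and uses the learning rate $1/(\lambda t)$. In terms of $v_t=\lambda t\,w_{t+1}$, its update is $v_1=y_1\Phi(x_1)$ and

$$v_{t+1}=v_t+y_{t+1}\Phi(x_{t+1})\,\mathbf 1\{y_{t+1}v_t(x_{t+1})<\lambda t\}-E_{t+1}.\tag{3.1}$$

An example for which the indicator is one is a *violator*. The gradient error $E_{t+1}$ is the change caused by budget maintenance. The *weight* of an SV is its coefficient in $v_t$, so a new SV has weight $\pm1$.

Each point is stored once. A violator at the location of an SV is added to that SV's weight, and an SV of weight zero is dropped.

Put $\bar E_N=\frac1N\sum_{t\le N}\|E_t\|$. If $\lambda\le4$ and all $\|E_t\|\le1$, Theorem 1 of Wang et al. (2012) states that

$$\frac1N\sum_{t\le N}P_t(w_t)-\min_w\frac1N\sum_{t\le N}P_t(w)\le\frac{8(\ln N+1)}{\lambda N}+\frac4\lambda\bar E_N.\tag{3.2}$$

### 3.2 Greedy Merging Rules

An *overflow* occurs when a new SV brings the count to $B+1$. Two terms $a\Phi(z)+b\Phi(x)$ are then replaced by a best approximation $c\Phi(s)$. The norm of the difference is the *cost* of the merge. Wang et al. describe two ways to choose the pair.

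- **Smallest-first.** Take an SV of smallest absolute weight and merge it with its cheapest partner. When the new SV is among the smallest, we take the new SV.
- **Exhaustive.** Merge the cheapest of all pairs. Ties may be broken in any way that does not look at future examples.

We also cover the *equal-sign* versions, in which only SVs of the same sign are admissible partners. For the unrestricted exhaustive rule, storing each point once has no effect on $v_t$, because that rule performs all merges of zero cost before any other.

**Lemma 1** *Let $a,b\ne0$, $\rho=|x-z|>0$ and $k=e^{-\rho^2/2}$. Every optimal merge has the following properties.*

*(i) We have $|a+bk|\le|c|\le|a|+|b|$ and*
$$c=a\,k(z,s)+b\,k(x,s),\qquad cs=a\,k(z,s)\,z+b\,k(x,s)\,x.\tag{3.3}$$
*Thus $s$ is on the line through $z$ and $x$, and lies between them if $ab>0$.*

*(ii) With $m=\min(|a|,|b|)$, the cost lies between $m/(1+5\rho^{-2})$ and $m\sqrt{1-k^2}$.*

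*(iii) If $|b|=1$ and $|a|\ge2$, then $|s-z|\le1.2$ and, uniformly in $\rho$,*
$$|s-z|=O(1/|a|),\qquad c-a=O(k),\qquad \mathrm{cost}^2=1-e^{-\rho^2}\big(1+\rho^2+O(\rho^2/|a|)\big).$$

The proof is in Appendix A. By (ii), both unrestricted rules always have $\|E_t\|\le1$.

## 4 Impact of Greedy Merging on SGD

**Theorem 1** *For every $\delta\in(0,1/4)$ there are a compactly supported distribution on $\mathbb R^3\times\{\pm1\}$ and constants $\lambda_0,C>0$ such that the following holds for every $\lambda\in[\delta\lambda_0,\lambda_0]$.*

1. *A model $w^\circ$ with four SVs has $P(w^\circ)\le\delta$. In particular, the minimizer of $P$ has error at most $\delta$.*
2. *For every $B\ge6$, with probability at least $1-\delta$, BPegasos with smallest-first merging as defined in Section 3, unrestricted or equal-sign, satisfies*
$$\operatorname{err}(w_t)\ge1-\delta\quad\text{and}\quad P(w_t)\ge1/\delta\qquad\text{for all }t\ge CB,$$
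*and $\liminf_N\bar E_N\ge1-\delta$.*

The proof is in Appendix B.

**Remarks on Theorem 1**

- The trivial estimate $\bar E_N\le1$ cannot be improved at any budget $B\ge6$. The loss is also real: the proof shows that the left side of (3.2) is eventually at least $1/\delta$.
- The zero model has $P(0)=1$. By convexity, any $w$ with $P(w)>1$ is improved by shrinking it slightly, which adds no SV. Hence no limit point of the run is a local minimum of $P$ among models with at most $B$ SVs.
- For fixed $\delta$ and every sufficiently small $\lambda$, the construction gives a distribution with gap $\Omega(\lambda^{-1/4}/\log(1/\lambda))$ at every budget $B\ge6$; see (B.6).

Next, we show that solving the pair selection problem exactly does not remove the failure.

**Theorem 2** *For every $\delta\in(0,1/4)$ there are a distribution on $\mathbb R^3\times\{\pm1\}$ with countable, unbounded support and a constant $\lambda_0>0$ for which both conclusions of Theorem 1 hold with exhaustive merging, unrestricted or equal-sign. The time $CB$ is replaced by a finite deterministic time depending on $B$ and $\delta$.*

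The proof is in Appendix C.

## 5 The Hard Distribution

### 5.1 Four Anchors on a Parabola

Let $L$ be large, and put

$$\kappa=e^{-L^2/2},\qquad h=L^2\kappa,\qquad x^\circ=(L,0,0).$$

For $j=0,1,2,3$, the *anchors* and their labels are

$$u_j=h\big(-j,\ j^2+\theta_1j+\theta_2\mathbf 1\{j=3\},\ 0\big),\qquad \bar y_j=(-1)^{j+1},$$

where $\theta_1,\theta_2$ are small parameters. We call the third coordinate the *height*, and points of height zero *planar*. Let $e_j$ be the unit vector from $u_j$ toward $x^\circ$.

Let $V$ be the span of the $\Phi(u_j)$, and let $\Pi$ be the orthogonal projection onto $V$. Define $w^\circ=\sum_j\alpha_j\Phi(u_j)$ by the conditions $w^\circ(u_j)=\bar y_j$, and set

$$r=\Phi(x^\circ)-\Pi\Phi(x^\circ).$$

The function $r$ is nonzero and vanishes at the anchors. Since the kernel factorizes over coordinates, $r$ also vanishes on the vertical lines through the anchors.

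**Lemma 2** *For all large $L$ there are $\theta_1,\theta_2=O(hL)$ such that:*

*(a) $\bar y_j\alpha_j$ is positive and of order $h^{-4}$, and $w^\circ(x^\circ)=1$.*

*(b) $\bar y_j\,r(u_j+\xi e_j)\le-h\xi^2/4$ when $j=0$ and $|\xi|\le h/2$, and when $j=1$ and $0\le\xi\le h/2$.*

*(c) For $g\in V$, put $[g]=\max_j|g(u_j)|$. Then $\|g\|=O([g]/h^2)$. For planar $s$ with $|s|\le20h$, we have $|g(s)|+h|\nabla g(s)|=O([g])$.*

The proof is in Appendix A.

### 5.2 The Masses

Put $\varepsilon=\delta/10$. The distribution is given in Table 1, where $p,q\le\varepsilon$ are small and $H$ is large.

| Location | Label | Mass |
|---|---|---|
| anchor $u_j$ | $\bar y_j$ | $\varepsilon$ each |
| $x^\circ$ | $-1$ | $p$ |
| *filler*: above $u_1$, height uniform in $[H,H+1]$ | $+1$ | $q$ |
| $x^\circ$ | $+1$ | $p_+=1-4\varepsilon-p-q$ |

Table 1. The distribution of Theorem 1.

Let $\lambda_0$ be a small constant multiple of $\varepsilon h^4$. By Lemma 2(a), there is $\varepsilon_0>0$, depending only on $\delta$, with

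$$\varepsilon_0\le\lambda|\alpha_j|\le\varepsilon/2\qquad\text{for all }\lambda\in[\delta\lambda_0,\lambda_0].\tag{5.1}$$

We have $\|w^\circ\|^2=\sum_j|\alpha_j|$, and $w^\circ$ is positive on the filler. Thus $P(w^\circ)\le\varepsilon+2p+q\le\delta$, which is part 1 of Theorem 1.

The instance is easy for a non-greedy rule. Keep the five planar points exactly, and merge every filler violator at once into a sixth SV. Then $\limsup\bar E_N\le q$ almost surely, so the gap in (3.2) is asymptotically at most $4q/\lambda$. Since $q$ is chosen last, we may take this to be below $\delta$.

### 5.3 Outline of the Failure

The anchors alone give $x^\circ$ margin exactly one. The weight of the SV at $x^\circ$ therefore keeps returning to zero, and the filler eventually takes its slot for good. From then on, violators at $x^\circ$ are merged into an anchor SV, which moves slightly.

The SGD updates restore the values of the model at the four anchors. Once they have done so, the effect of the move on the value at $x^\circ$ is measured by $r$, and Lemma 2(b) says that it is negative. Positive violators at $x^\circ$ thus lower their own margin, which produces more violators.

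## 6 Conclusion

For the greedy merging rules studied here, a larger budget does not guarantee a good model, even on a fixed i.i.d. source in three dimensions. A bound that vanishes with $B$ needs further assumptions or a different maintenance rule.

Our distributions are worst-case examples. They have atoms, they use a small $\lambda$, their geometry is tuned through two parameters, and the constants are very large. They do not contradict the good performance of merging on benchmarks. We leave open which natural conditions make greedy merging consistent, and whether Theorem 1 holds under other storage or tie-breaking conventions.

## Appendix

### A. Proofs of Lemmas 1 and 2

Let $G(s)=e^{-|s|^2/2}$. The functions $G(s)s^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). All derivatives of order at most two of a function $g\in\mathcal H$ are uniformly $O(\|g\|)$.

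**Proof of Lemma 1.** (i) For fixed $s$, the best coefficient is $c=a\,k(z,s)+b\,k(x,s)$, and the squared cost is $a^2+b^2+2abk-c^2$. So $s$ maximizes $|c|$, and the maximum is attained and positive. Setting the gradient to zero gives (3.3). Comparison with $s=z$ gives the lower bound on $|c|$.

(ii) For the upper bound, take $s$ at the heavier center. For the lower bound, one of the two centers is at distance at least $\rho/2$ from $s$. By symmetry, let it be $z=0$. The function

$$g(u)=G(u)\Big(1-\frac{x\cdot u}{|x|^2}\Big)\Big(1-\frac{s\cdot u}{|s|^2}\Big)$$

equals one at $z$ and vanishes at $x$ and $s$. Its inner product with the merge error is therefore $a$. Expanding in the basis gives $\|g\|^2\le1+9\rho^{-2}+8\rho^{-4}\le(1+5\rho^{-2})^2$.

(iii) We may assume $a\ge2$. Every candidate value of $c$ is at least $-1$, while $a+bk>1$. So the optimum has $c\ge a+bk\ge a/2$. For either sign of $b$, this implies $a\,k(z,s)\ge a-1$. Hence $k(z,s)\ge1/2$ and $|s-z|\le1.2$.

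Let $d$ be the signed displacement of $s$ from $z$ toward $x$. By (3.3), $cd=b\rho e^{-(\rho-d)^2/2}$. This gives first $(1+\rho)|d|=O(1/a)$, and then $d=(b\rho k/a)(1+O(1/a))$. Therefore

$$c-a-bk=a(e^{-d^2/2}-1)+bk(e^{\rho d-d^2/2}-1)=\frac{\rho^2k^2}{2a}\big(1+O(1/a)\big).$$

In particular, $c-a=O(k)$. Substituting into $\mathrm{cost}^2=1-k^2-\big(c^2-(a+bk)^2\big)$ completes the proof. ∎

**Proof of Lemma 2.** All estimates are uniform for $\theta$ in a small fixed neighborhood of zero. Note that $hL\to0$ as $L\to\infty$.

*A basis of $V$.* Write $u_j=hd_j$. The points $d_0,d_1,d_2$ are affinely independent. So there is a unique $\gamma$ with $\sum\gamma_j=0$, $\sum\gamma_jd_j=0$ and $\gamma_3=1$. At $\theta=0$ it equals $(-1,3,-3,1)$, and hence $\gamma_j$ has sign $\bar y_j$.

Put $\Gamma(s)=\sum\gamma_j(d_j\cdot s)^2$. This form is nonzero, because its $s_1s_2$ coefficient at $\theta=0$ is $-12$. The polynomial

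$$Q(s)=s_1^2-\theta_1s_1-s_2$$

vanishes at $d_0,d_1,d_2$ and equals $-\theta_2$ at $d_3$. With $e_0=(1,0,0)$, it follows that $\Gamma(e_0)=\sum\gamma_jQ(d_j)=-\theta_2$.

The space $V$ is spanned by $\phi_j(s)=G(s)e^{hd_j\cdot s}=e^{|u_j|^2/2}k(u_j,s)$. Set $\psi_0=\phi_0$ and $\psi_3=2h^{-2}\sum\gamma_j\phi_j$. Choose $\psi_1,\psi_2$ as combinations, with bounded coefficients, of $(\phi_1-\phi_0)/h$ and $(\phi_2-\phi_0)/h$ whose leading terms are $s_1G$ and $s_2G$. Taylor expansion gives

$$(\psi_0,\dots,\psi_3)=(G,\,s_1G,\,s_2G,\,\Gamma G)+O(h)\quad\text{in }\mathcal H,$$
$$(\psi_0,\dots,\psi_3)(x^\circ)=\kappa\,(1,\,L,\,0,\,-L^2\theta_2)+O(\kappa hL^3).\tag{A.1}$$

The Gram matrix of this basis is $\operatorname{diag}(1,1,1,\|\Gamma G\|^2)+O(h)$.

*Part (c).* Each $\langle g,\psi_i\rangle$ is $O([g]/h^2)$. This bounds $\|g\|$, and hence the Hessian of $g$. Taylor's formula and the values at $u_0,u_1,u_2$ then bound $g$ and its gradient on the disc.

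*The interpolant.* We have $\langle w^\circ,\psi_3\rangle=h^{-2}(2\sum|\gamma_j|+O(h))$, and the other three inner products are $O(1/h)$. Therefore

$$w^\circ=h^{-2}\Big(\beta\psi_3+\sum_iO(h)\psi_i\Big),\qquad \beta=\frac{2\sum|\gamma_j|}{\|\Gamma G\|^2}>0.$$

This gives $\alpha_j=2\beta h^{-4}(\gamma_j+O(h))$. By (A.1) and $h=\kappa L^2$, it also gives

$$h\,(w^\circ(x^\circ)-1)=-\beta\theta_2+O(hL).\tag{A.2}$$

*The residual.* Put $\chi=|\theta_2|+hL$. By (A.1), $\Pi\Phi(x^\circ)=\kappa(1+Ls_1)G+O(h\chi)$ in $\mathcal H$. On the planar disc $|s|\le20h$, its Hessian is $-\kappa I+O(h\chi)$. The Hessian of $\Phi(x^\circ)$ there is $he_0e_0^T-\kappa I+O(h\chi)$. Hence

$$\nabla^2r=h\big(e_0e_0^T+O(\chi)\big).\tag{A.3}$$

The planar function $2h^{-3}r(hs)-Q(s)$ thus has Hessian $O(\chi)$ and vanishes at $d_0,d_1,d_2$. Its gradient is therefore $O(\chi)$ for $|s|\le20$. In particular,

$$2h^{-2}\partial_1r(0)=-\theta_1+O(\chi).\tag{A.4}$$

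*Choice of $\theta$.* Consider the rectangle $|\theta_1|\le\theta_0$, $|\theta_2|\le\theta_0^2$, with $\theta_0$ a small constant and $L$ large. The left sides of (A.4) and (A.2) are continuous in $\theta$. The first has opposite signs on the sides $\theta_1=\pm\theta_0$, and the second on the sides $\theta_2=\pm\theta_0^2$. By the Poincaré–Miranda theorem they have a common zero. There $\theta_1,\theta_2=O(hL)$, and (a) holds.

At this zero, $r(0)=\partial_1r(0)=0$, so (A.3) gives (b) for $j=0$. For $j=1$, we have $e_1=e_0+o(1)$, and $\partial_1Q\le-1+o(1)$ on the rescaled segment. The derivative of $r$ along the segment is thus at most $-h^2/4$. Since $r(u_1)=0$, we obtain $r(u_1+\xi e_1)\le-h^2\xi/4\le-h\xi^2/4$. ∎

### B. Proof of Theorem 1

We use two standard facts.

- A martingale that starts at zero and has bounded increments stays within $At^{2/3}$ for all $t$, with any prescribed probability below one, if $A$ is large enough. This follows from Azuma's inequality and a union bound.
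- The running averages of i.i.d. nonnegative variables of mean $q$ ever exceed $a$ with probability at most $q/a$. This is the maximal inequality for reverse martingales.

**Lemma 3** *Let $1\le\sigma\le\zeta$ be stopping times, and let $X_t\in\mathcal H$ be adapted. Suppose that, for $\sigma\le t<\zeta$,*

$$\|X_{t+1}-X_t\|\le3,\qquad \mathbb E_t\langle X_t,X_{t+1}-X_t\rangle\le-\eta\|X_t\|,$$

*where $\eta>0$. Put $K=9/\eta$ and $\pi=\eta/(6+\eta)$. Call $t\in[\sigma,\zeta)$ calm if $\|X_t\|\le K$. To each calm time attach an event, determined within the next $n$ steps, of conditional probability at least $\pi'$.*

*There is $A=A(\eta,n,\delta)$ such that, with probability at least $1-\delta/5$, the following hold for all finite $t\in[\sigma,\zeta]$.*

- *$\|X_t\|\le\|X_\sigma\|+At^{2/3}$.*
- *The event occurs for at least $\pi'\big(\pi(t-\sigma)-\|X_\sigma\|\big)-At^{2/3}$ of the calm times before $t$.*

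**Proof.** We have $\|X+Z\|\le\|X\|+(\langle X,Z\rangle+\|Z\|^2/2)/\|X\|$. So the conditional mean increment of $\|X_t\|$ is at most $-\eta/2$ at times that are not calm, and at most 3 at calm times. The martingale part is $O(t^{2/3})$ with the required probability.

Summing increments from the last calm time, or from $\sigma$ if there is none, gives the first claim. Summing from $\sigma$ and using $\|X_t\|\ge0$ shows that at least $\pi(t-\sigma)-\|X_\sigma\|-O(t^{2/3})$ times are calm. Finally, the centered indicators of the events are martingale differences along each residue class modulo $n$. This gives the second claim. ∎

**Constants.** Given $\delta$, we choose $L$, then $p$, then a large height $H$ and a large time $T$, and finally $q$. From here on, $O(\cdot)$ hides constants that depend only on $\delta$. Constants named $A$ may also depend on $L$ and $p$. Constants named $C$ may depend on all these choices. None depends on $B$ or on $\lambda\in[\delta\lambda_0,\lambda_0]$.

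**States.** Let $N_F(t)$ count the filler examples up to time $t$. We consider models of the form

$$v_t=\sum_{j=0}^3a_j\Phi(z_j)+a_\circ\Phi(x^\circ)+F_t,\qquad z_j=u_j+\xi_je_j.\tag{B.1}$$

Here $a_\circ$ is an integer, and $F_t$ is a sum of *filler SVs*. These lie above $u_1$ at heights in $[H,H+1]$. Their weights are at least one and sum to at most $N_F(t)$, and we require $N_F(t)\le t/T$.

The model is *balanced* if $a_j/(\lambda t\alpha_j)\in[1/2,2]$ for all $j$. In that case $a_j$ has sign $\bar y_j$ and $|a_j|\ge\varepsilon_0t/2$. We distinguish two states.

- **Open:** all $\xi_j$ are zero, there are at most $B-5$ filler SVs, and the model is balanced if $t\ge T$.
- **Locked:** $t\ge T$, $a_\circ=0$, there are exactly $B-4$ filler SVs, and the model is balanced. Moreover, $|\xi_j|\le h/\sqrt L$, $\xi_1\ge0$ and $\xi_2=\xi_3=0$.

Let $\tau$ be the first time $t\ge1$ at which the model is not open. Let $\zeta$ be the first time $t\ge\tau$ at which it is not locked.

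**Step 1: which merges occur.** Suppose the model is open or locked. By Lemma 1(i), its absolute weights sum to at most $t$. At a filler point, $v_t\le t/T+te^{-H^2/2}<\lambda t$. So every filler example is a violator.

No overflow occurs from a time $t<T$, since there are then at most five SVs. From later times, the anchors supply partners of both signs, and all absolute weights are at least one. Thus the new SV is selected at each overflow, and the cost is at most one.

Choose $H\ge L$ so large that

$$\big(1+5/(H-1)^2\big)^{-1}>\sqrt{1-\kappa^2/4}.\tag{B.2}$$

A filler example that causes an overflow has a filler partner, because $B\ge6$. That merge costs at most $\sqrt{1-e^{-1}}<0.8$. A new planar SV has an admissible anchor partner with kernel value at least $\kappa/2$. By Lemma 1(ii) and (B.2), filler SVs and planar SVs are therefore never merged with each other.

In an open model, planar examples cause no overflow. In a locked model, a new planar SV merges with the nearest admissible anchor SV. Indeed, its distance to that SV is smaller than its distance to any other admissible anchor SV by at least $h/2$. The function $(1+\rho^2)e^{-\rho^2}$ is strictly decreasing, so Lemma 1(iii) gives the claim for large $T$.

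Thus a violator at $u_j$ goes to anchor $j$, and a negative violator at $x^\circ$ goes to anchor 0. A positive violator at $x^\circ$ goes to anchor $J$, where $J=0$ in the unrestricted version and $J=1$ in the equal-sign version.

Define the *moment* $\mu_j=a_j\xi_j$. By (3.3), a merge into anchor $j$ with new center $s$ changes it as follows:

$$\mu_j\leftarrow k(z_j,s)\,\mu_j+\begin{cases}0&\text{for an example at }u_j,\\ y\,|x^\circ-u_j|\,k(x^\circ,s)&\text{for an example }(x^\circ,y).\end{cases}\tag{B.3}$$

Here $|s-z_j|=O(1/t)$, and $|x^\circ-u_j|\,k(x^\circ,s)\in[h/(2L),\,2h/L]$.

**Step 2: drift in a locked model.** Let $D_t=\Pi v_t-\lambda tw^\circ$. Its increments have norm at most 3. The example at $u_j$ is a violator exactly when $\bar y_jD_t(u_j)<0$.

Ignore merge errors for the moment. The anchor examples and the term $-\lambda w^\circ$ contribute the following to $\mathbb E_t\langle D_t,D_{t+1}-D_t\rangle$:

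$$\sum_j\bar y_jD_t(u_j)\Big(\varepsilon\mathbf 1\{\bar y_jD_t(u_j)<0\}-\lambda|\alpha_j|\Big)\le-\varepsilon_0\sum_j|D_t(u_j)|.\tag{B.4}$$

The inequality follows from (5.1). There are three further contributions.

- Merging an anchor example has squared cost $O(\xi_j^4+\xi_j^2/T)$, by Lemma 1(iii). For large $T$ the cost is $O(h^2/L)$. By Lemma 2(c), it contributes $O([D_t]/L)$.
- A violator at $x^\circ$ changes $v_t$ by $c\Phi(s)-a_j\Phi(z_j)$. By Lemma 1, $c-a_j=O(\kappa)$ and $|c|\,|s-z_j|=O(h/L)$. The inner product with $D_t$ is $(c-a_j)D_t(z_j)+c\,(D_t(s)-D_t(z_j))$, which is $O([D_t]/L)$ by Lemma 2(c).
- The filler contributes at most $2q\|D_t\|$.

For large $L$ and small $q$, the drift is therefore at most $-\eta_2\|D_t\|$. The constant $\eta_2>0$ depends only on $\delta$ and $L$, and in particular not on $p$.

Apply Lemma 3 to $D_t$ on $[\tau,\zeta]$, with constants $K_2,\pi_2$. To each calm time attach the event that the next $n_2=\lfloor K_2/(\delta\lambda_0)\rfloor+2$ examples all equal $(x^\circ,+1)$. Its probability is at least $2^{-n_2}$. We now fix

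$$\nu=2^{-n_2}\pi_2/n_2,\qquad p=\min(\varepsilon,\nu/8).$$

**Step 3: drift in an open model.** Let $\Pi_+$ project onto $V_+=V+\mathbb R\Phi(x^\circ)$, and put $X_t=\Pi_+v_t-\lambda tw^\circ$. Inequality (B.4) holds for $X_t$ as well.

Since $w^\circ(x^\circ)=1$, we have $X_t(x^\circ)=v_t(x^\circ)-\lambda t$. If this is nonnegative, only the negative example at $x^\circ$ is a violator. Otherwise the positive example is a violator. Because $p_+-p\ge p$, the examples at $x^\circ$ contribute at most $-p|X_t(x^\circ)|$ in both cases. The filler contributes at most $2q\|X_t\|$.

The absolute values at the five planar points define a norm on $V_+$. So, for small $q$, the drift is at most $-\eta_1\|X_t\|$, with $\eta_1=\eta_1(\delta,L,p)>0$. We apply Lemma 3 on $[1,\tau]$, with constants $K_1,\pi_1$ and the following events.

The function $r$ lies in $V_+$, is orthogonal to $V$, and vanishes on the filler. Therefore $a_\circ=\langle X_t,r\rangle/\|r\|^2$. At a calm time, $|a_\circ|\le K'=K_1/\|r\|$ and $|v_t(x^\circ)-\lambda t|\le K_1$. For $t\ge T$, a short run of examples brings $a_\circ$ to zero:

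- If $a_\circ\ge0$, use $a_\circ$ copies of $(x^\circ,-1)$. All are violators when $\lambda T>K_1+K'$.
- If $a_\circ<0$, use copies of $(x^\circ,+1)$ until $a_\circ=0$. During this run the value at $x^\circ$ is at most $\lambda t+K_1+K'$, while the threshold rises by $\lambda$ per step. So every copy after the first $(K_1+K')/\lambda+1$ is a violator.

The attached event is that this run occurs and is followed by a filler example. It takes at most $n_1=n_1(\delta,L,p)$ steps and has probability at least $\pi_1'=p^{n_1}q$. To calm times before $T$ we attach the sure event.

**Step 4: the model locks and stays locked.** Let $\Omega$ be the event on which:

- both applications of Lemma 3 succeed;
- $N_F(t)\le t/T$ for all $t$;
- for all $t$, the counts of $(x^\circ,+1)$ and $(x^\circ,-1)$ are within $At^{2/3}$ of their means.

For $q\le\delta/(5T)$, we have $\Pr(\Omega)\ge1-4\delta/5$. We work on $\Omega$. Since $D_t=\Pi X_t$, both $\|D_t\|$ and $|a_\circ|$ are at most $At^{2/3}$ for finite $t\le\zeta$, after enlarging $A$.

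Let $T\le t\le\zeta$ with $t$ finite. By Step 1, $v_t$ has the form (B.1), with $|\xi_j|\le2h/\sqrt L$. Let $g_i\in V$ satisfy $g_i(u_j)=\mathbf 1\{i=j\}$. Then $\Pi\Phi(z_j)=\sum_ig_i(z_j)\Phi(u_i)$, and Lemma 2(c) gives

$$g_i(z_j)=\mathbf 1\{i=j\}+O(L^{-1/2}).$$

Also, $\Pi F_t$ is a multiple of $\Phi(u_1)$ with coefficient in $[0,t/T]$. Comparing coefficients in $\Pi v_t=\lambda tw^\circ+D_t$ yields

$$\big|\big(I+O(L^{-1/2})\big)a-\lambda t\alpha\big|\le A't^{2/3}+t/T.$$

By (5.1), the model is balanced if $L$, and then $T$, are large.

Next, (B.3) gives $|\mu_j|\le2ht/L$, $\mu_1\ge0$ and $\mu_2=\mu_3=0$. Hence $|\xi_j|\le4h/(\varepsilon_0L)\le h/\sqrt L$, and all the conditions on the anchors hold at time $t$.

An open model can therefore cease to be open only by gaining its $(B-4)$th filler SV. The budget then forces $a_\circ=0$, so the model is locked. Step 1 shows that a locked model keeps its number of filler SVs. Thus $\zeta=\infty$.

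Whenever an event of Step 3 attached to a time $t\ge T$ occurs, its last example meets a free slot and almost surely adds a filler SV. At most $n_1$ such events end at the same step, and the number of filler SVs never decreases. So at most $n_1B+T$ events occur in total. Lemma 3 gives

$$\pi_1'\big(\pi_1(t-1)-3\big)-At^{2/3}\le n_1B+T\qquad\text{for all finite }t\le\tau.$$

Consequently $\tau\le\bar t$, where $\bar t=C_1B$.

**Step 5: the margin at $x^\circ$ collapses.** For $t\ge\tau$, write $\Phi(x^\circ)=\Pi\Phi(x^\circ)+r$. Lemma 2(a,b) and $|a_J|\le t$ give

$$v_t(x^\circ)-\lambda t=D_t(x^\circ)+\sum_ja_jr(z_j)\le\|D_t\|-\frac{h\mu_J^2}{4t}.\tag{B.5}$$

At a calm time the left side is at most $K_2$. A run of $n_2$ copies of $(x^\circ,+1)$ must then contain a violator, since otherwise $v_t$ would stay fixed while the threshold rose by more than $K_2$.

Let $N^+(t)$ count the positive violators at $x^\circ$ during $(\tau,t]$. Each belongs to at most $n_2$ of these runs. By Lemma 3,

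$$N^+(t)\ge\nu t-C(\bar t+t^{2/3}).$$

In (B.3), multiplication by $k(z_j,s)$ changes the moment by $O(1/t)$ per step. Summing (B.3) therefore gives

$$\mu_J\ge\frac hL\Big(\frac{N^+(t)}2-2pt\Big)-Ct^{2/3}.$$

Since $p\le\nu/8$, we obtain $\mu_J\ge h\nu t/(8L)$ for $t\ge C_2\bar t$. The negative term in (B.5) is then linear in $t$, while $\|D_t\|\le At^{2/3}$. So every positive example at $x^\circ$ is a violator once $t\ge C_3\bar t$.

This improves the count to $N^+(t)\ge p_+t-C(\bar t+t^{2/3})$. As $p_+/2-2p\ge3/8$, we get $\mu_J\ge ht/(4L)$ for $t\ge C_4\bar t$. Dividing (B.5) by $\lambda t$ yields, for $t\ge C_5\bar t$,

$$w_{t+1}(x^\circ)\le2-\frac{h^3}{64L^2\lambda_0}.\tag{B.6}$$

The last fraction has order $1/(hL^2)$, which is the order of $\lambda^{-1/4}/\log(1/\lambda)$ and tends to infinity with $L$. We take $L$ so large that the right side of (B.6) is below $-2/\delta$. The error is then at least $p_+\ge1-0.6\delta$, and the objective is at least $2p_+/\delta>1/\delta+\delta$.

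Finally, every positive example at $x^\circ$ is now merged at squared cost $1-O(L^2\kappa^2)$, by Lemma 1(iii). These examples have limiting frequency $p_+$. Hence $\liminf\bar E_N\ge1-\delta$ for large $L$. ∎

### C. Proof of Theorem 2

We change the filler so that the exhaustive rule cannot free a slot cheaply. The planar part of the distribution, the analysis of the anchors, and the proof of part 1 stay the same.

**The filler.** Put mass $q\omega_i$, with label $+1$, above $u_1$ at height $H_i$, for $i\ge1$. Here $H_1=H$ and $H_{i+1}-H_i\ge H$; the gaps are fixed below. Define the probabilities $\omega_i$ by

$$\sum_{l>i}\omega_l\Big/\sum_{l\ge i}\omega_l=\delta2^{-i}/55.$$

Let $N_i(t)$ count the examples at height $H_i$, and let $N_{>i}=\sum_{l>i}N_l$. For each $i$, apply the maximal inequality to the filler examples of index at least $i$. A union bound shows that, with probability at least $1-\delta/5$,

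$$10N_{>i}(t)\le N_i(t)\qquad\text{for all }i,t.\tag{C.1}$$

We add this event to $\Omega$, so that $\Pr(\Omega)\ge1-\delta$.

For a budget $B$, put $m=B-4\ge2$. In Step 3, let the attached event end with the example at height $H_m$. Then $\pi_1'=p^{n_1}q\omega_m$. Choose an integer $t_B$ with

$$\pi_1'\big(\pi_1(t_B-1)-3\big)-At_B^{2/3}>T+n_1.\tag{C.2}$$

This choice does not depend on the gaps. We may therefore choose each gap so large that

$$2\rho\,e^{-(\rho-3)^2/2}\le q/t_{m+4}\qquad\text{for all }\rho\ge H_m-H_{m-1}.\tag{C.3}$$

Doing this for every $m\ge2$ defines one distribution for all budgets.

**States.** Fix $B$. For $i<m$, *cell* $i$ is the range of heights $[H_i,H_i+1]$. A point is *high* if its height is at least $H_m$. The moment of cell $i$ is the sum, over its SVs, of the weight times the height above $H_i$.

We replace the conditions on the number and heights of filler SVs as follows. In both states:

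- (C.1) has held so far;
- every filler SV is high or lies in a cell;
- cell $i$ has total weight at least $N_i(t)/2$ and moment at most $qN_{>m-1}(t)/t_B$.

An open model has $t\le t_B$ and no high SV. Each of its cells has at most two SVs, and if there are two, one is exactly at $H_i$. A locked model has one SV in each cell and one high SV.

Before the first high example, all SVs lie at $5+(m-1)=B$ fixed points, so there is no overflow. From that example on, (C.1) gives every cell weight at least 5. The anchors and cells then occupy at least $B-1$ slots. In an open model, the remaining slot is empty, holds $x^\circ$, or holds a second SV of one cell.

Two SVs in one cell of an open model can be merged at cost at most $q$. To see this, move the upper one to $H_i$. Since $\|\Phi(z)-\Phi(z')\|\le|z-z'|$, the error is at most the moment of the cell. A planar example in an open model therefore causes an error of norm at most $q$. This adds at most $q\|X_t\|$ to the drift in Step 3, which is harmless for small $q$.

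**Which merges occur.** Consider an overflow. The selected merge costs at most one. By Lemma 1(ii), merging two anchor SVs costs more than one for large $T$. Merging two SVs at distance at least $L-1$ costs at least $0.9$ times the smaller absolute weight. We distinguish three cases, assuming (C.1) at the current step. That assumption is automatic when the current example is planar.

*(a) A cell contains two SVs, or the new SV is at an anchor.* A merge of cost below $0.8$ is available. So the rule merges within a cell, or merges the new SV with its own anchor as in Step 1. By (3.3), a merge within a cell does not increase its moment. By Lemma 1(i), each example at $H_i$ absorbed in this way adds at least $e^{-1/2}>1/2$ to the weight of the upper SV.

*(b) Case (a) fails, and $x^\circ$ carries weight $\pm1$.* There is at most one high SV, so each filler SV is at distance at least $H-1$ from all other SVs. By (B.2), the rule merges $x^\circ$ into its nearest admissible anchor.

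*(c) Both cases fail.* The new SV is high, and every SV that is not high has absolute weight at least 2. The merge must therefore involve a high SV. Merging two high SVs gives a high SV. Otherwise, the selected high SV has weight $b\le1/0.9<1.2$ and height $Z\ge2H$.

Merging this SV into cell 1 has squared cost at most $b^2(1-e^{-(Z-H)^2})$. A planar partner has absolute weight at least $2b$, because $x^\circ$ can be present only in an open model, where $b=1$. By Lemma 1(iii), rescaled by $b$, a planar partner gives squared cost at least $b^2(1-O(Z^2e^{-Z^2}))$. This is larger when $H$ is large, so the partner lies in a cell.

By Lemma 1(iii), (3.3) and (C.3), this merge adds at most $q/t_B$ to the moment of the cell and does not decrease its weight. By (C.1), the ratio of moment to weight stays below $1/5$. The SV therefore remains in its cell.

**Conclusion of the proof.** These cases preserve the conditions on the cells. In a locked model, planar examples are treated exactly as in Step 1, so Step 2 applies. The bounds on the anchors in Step 4 also apply, including when case (b) occurs at time $\tau$. On $\Omega$, it follows that a locked model stays locked. Up to time $t_B$, an open model ceases to be open only when a high SV survives a step, and counting slots shows that it is then locked.

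Suppose that $\tau>t_B$. By Lemma 3 and (C.2), some event of Step 3 starts at a time at least $T$ and is completed by time $t_B$. Its last example is high and arrives when $a_\circ=0$. Either there is no overflow, or case (a) applies. In both situations the high SV survives, contradicting $\tau>t_B$.

Hence $\tau\le t_B$, and Step 5 with $\bar t=t_B$ completes the proof. ∎

## References

J. S. Baras and A. LaVigna (1990). Convergence of a neural network classifier. *NIPS*.

M. Biehl, A. Ghosh and B. Hammer (2007). Dynamics and generalization ability of LVQ algorithms. *Journal of Machine Learning Research*.

C. de Boor and A. Ron (1990). On multivariate polynomial interpolation. *Constructive Approximation*.

O. Dekel, S. Shalev-Shwartz and Y. Singer (2008). The Forgetron: a kernel-based perceptron on a budget. *SIAM Journal on Computing*.

T. A. Driscoll and B. Fornberg (2002). Interpolation in the limit of increasingly flat radial basis functions. *Computers and Mathematics with Applications*.

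T. Glasmachers and S. Qaadan (2018). Speeding up budgeted stochastic gradient descent SVM training with precomputed golden section search. arXiv:1806.10180.

B. Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*.

J. Li and S. Liao (2024). Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.

D. Nguyen and T. Ho (2005). An efficient method for simplifying support vector machines. *ICML*.

S. Qaadan and T. Glasmachers (2018). Multi-merge budget maintenance for stochastic gradient descent SVM training. arXiv:1806.10179.

S. Qaadan, M. Schüler and T. Glasmachers (2018). Dual SVM training on a budget. arXiv:1806.10182.

B. Schölkopf, S. Mika, C. J. C. Burges, P. Knirsch, K.-R. Müller, G. Rätsch and A. J. Smola (1999). Input space versus feature space in kernel-based methods. *IEEE Transactions on Neural Networks*.

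I. Steinwart, D. Hush and C. Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*.

Z. Wang, K. Crammer and S. Vucetic (2012). Breaking the curse of kernelization: budgeted stochastic gradient descent for large-scale SVM training. *Journal of Machine Learning Research*, 13:3103–3131.
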